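# A short averaging proof of strong convergence of the inertial viscosity proximal gradient algorithm, with a correction at the step size 2/L

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pakkaranang, Kumam, Berinde and Suleiman state a strong convergence theorem for an inertial viscosity proximal gradient algorithm with summable perturbations in a Hilbert space. We give a short proof based on one elementary inequality and weighted means. It needs no averaged operators, asymptotic regularity, demiclosedness principle or Maingé-type lemma. Let $L$ be the Lipschitz constant of the gradient. When the limit of the step sizes is below $2/L$, we prove the theorem under its original hypotheses. When the limit equals $2/L$, a one-dimensional example shows that the theorem is false as printed. In that case the same proof works if the viscosity parameters have bounded variation, a condition that the original argument uses but does not assume.

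**Keywords** Composite optimization · Proximal gradient algorithm · Viscosity approximation · Weighted means · Bounded perturbation resilience

**Mathematics Subject Classification** 47J25 · 65K10 · 90C25

## 1 Introduction

Let $H$ be a real Hilbert space, and write $\Gamma_0(H)$ for its proper, convex, lower semicontinuous functions. Consider the problem

$$\min_{x\in H}\ \psi(x)+\varphi(x),\tag{1}$$

where $\psi,\varphi\in\Gamma_0(H)$ and $\psi$ has an $L$-Lipschitz gradient on $H$. Its solution set $\Omega$ is assumed nonempty. The *proximal gradient algorithm* [1] iterates the maps

$$T_\lambda x=\operatorname{prox}_{\lambda\varphi}\big(x-\lambda\nabla\psi(x)\big).$$

To obtain convergence in norm, Guo and Cui [4] combined these maps with a contraction $f$, following Halpern [2] and Moudafi [3]. Pakkaranang, Kumam, Berinde and Suleiman [5] added an inertial step:

$$\theta_n=x_n+\zeta_n(x_n-x_{n-1}),\qquad x_{n+1}=\alpha_nf(\theta_n)+(1-\alpha_n)T_{\lambda_n}\theta_n+e(\theta_n).\tag{2}$$

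They take $\alpha_n\in(0,1)$, $\zeta_n\in[0,1)$ and $\sum\|e(\theta_n)\|<\infty$, and impose the conditions

- (B1) $0<\inf_k\lambda_k\le\lambda_n<2/L$ and $\sum|\lambda_{n+1}-\lambda_n|<\infty$;
- (B2) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
- (B3) $\zeta_n\|x_n-x_{n-1}\|/\alpha_n\to0$.

Their main result [5, Theorem 2] asserts that $x_n$ converges strongly to the point $x^*\in\Omega$ with

$$\langle x^*-f(x^*),\,x-x^*\rangle\ge0\qquad\forall x\in\Omega.\tag{3}$$

From this they deduce bounded perturbation resilience, the property required by the superiorization method [6].

**The assertion needs a correction.** By (B1), the step sizes have a limit $\lambda_\infty\le2/L$. We prove the following.

- If $\lambda_\infty<2/L$, the assertion holds as stated.
- If $\lambda_\infty=2/L$, it fails for some $\{\alpha_n\}$ satisfying (B2), whichever such step sizes are chosen.
- In both cases it holds if $\sum|\alpha_{n+1}-\alpha_n|<\infty$. This condition is assumed in [4]. It is used in Step 3 of the proof in [5], but is missing from the hypotheses there.

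Thus we prove the printed theorem for exactly those step-size sequences for which it is true, and the repaired theorem for all of them.

Earlier proofs of results of this kind follow two routes. The first, due to Wittmann [7] and Xu [8] and followed in [4, 5], begins by proving $\|x_{n+1}-x_n\|\to0$. It uses the averagedness of $T_\lambda$, the resolvent identity, the demiclosedness principle and two applications of Xu's lemma [9]. The second route, due to Maingé [10] and streamlined by Saejung and Yotkaew [11], finds subsequences on which the fixed point residual vanishes. Short versions are given by Tan, Zhou and Li [12] and, in finite dimensions, by Barros et al. [13]. This route needs no bounded variation of $\{\alpha_n\}$, but it relies on a decrease estimate that degenerates at $2/L$. May and Bin Ali [14] treat the two analogous regimes of a related scheme by separate arguments.

Our proof never has to show that a residual tends to zero. We sum the usual recursion for $\|x_n-x^*\|^2$ *before* passing to the limit. The result involves only a weighted mean of the points $T_{\lambda_n}\theta_n$, and Jensen's inequality places the weak cluster points of this mean in $\Omega$. The two regimes differ only in one short step. The resolvent identity and the condition $\sum|\lambda_{n+1}-\lambda_n|<\infty$ are not needed.

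Weighted means and summation by parts are classical in nonlinear ergodic theory [15, 16], where they give weak convergence of averages. Here they give strong convergence of the iterates themselves. Lemma 1 below is an unrolled form of Xu's lemma, and Lemma 2 is a midpoint variant of the standard proximal gradient inequality [17]. Both are proved in full. We are not aware of an earlier proof that combines them in this way.

Section 2 contains the two lemmas, Section 3 the convergence proof and an application, and Section 4 the counterexample. Section 5 concludes.

## 2 Preliminaries

We use the following textbook facts [1].

1. $y=T_\lambda x$ if and only if $x-y-\lambda\nabla\psi(x)\in\lambda\,\partial\varphi(y)$. Also, $x\in\Omega$ if and only if $-\nabla\psi(x)\in\partial\varphi(x)$.
2. For all $x,z\in H$, we have $0\le\psi(z)-\psi(x)-\langle\nabla\psi(x),z-x\rangle\le\frac L2\|z-x\|^2$.
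3. Bounded sequences have weakly convergent subsequences, and functions in $\Gamma_0(H)$ are weakly lower semicontinuous.
4. The set $\Omega$ is closed and convex, and (3) means $x^*=P_\Omega f(x^*)$. So (3) has exactly one solution, by Banach's fixed point theorem.

**Normalization.** Translate the space so that $x^*=0$, and put $p=\nabla\psi(0)$. Replace $\psi$ by $\psi-\psi(0)-\langle p,\cdot\rangle$ and $\varphi$ by $\varphi-\varphi(0)+\langle p,\cdot\rangle$. By fact 1, this changes neither $T_\lambda$ nor $\Omega$, and $0$ now minimizes each function separately. In the convergence proof we may therefore assume that

$$\psi,\varphi\ge0,\qquad\psi(0)=\varphi(0)=0,\qquad\nabla\psi(0)=0.\tag{4}$$

**Weighted means.** Let $\alpha_n\in(0,1)$ satisfy (B2), let $\rho\in[0,1)$, and put $\gamma_n=(1-\rho)\alpha_n$. For a sequence $q=\{q_n\}_{n\ge1}$ in $\mathbb R$ or $H$, define

$$M_n[q]=\sum_{k=1}^nw_{n,k}\,q_k,\qquad w_{n,k}=\gamma_k\prod_{j=k+1}^n(1-\gamma_j).$$

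The weights are positive and sum to $1-\prod_{j\le n}(1-\gamma_j)<1$. Since $\sum\gamma_j=\infty$, the products above tend to $0$ as $n\to\infty$ for each fixed $k$.

Call $\{r_n\}$ *negligible* if $\|r_n\|\le\gamma_nt_n+s_n$ for some nonnegative sequences with $t_n\to0$ and $\sum s_n<\infty$. Negligible sequences tend to $0$. They remain negligible when added together or multiplied by bounded sequences.

**Lemma 1**

(i) *If $q_n\ge0$, $\{M_n[q]\}$ is bounded and $t_n\to0$, then $M_n[tq]\to0$.*

(ii) *If $b_{n+1}\le(1-\gamma_n)b_n+\gamma_nq_n+r_n$ with $\{r_n\}$ negligible, then $b_{n+1}\le M_n[q]+o(1)$. The same holds for sequences in $H$, with equality in both places.*

*Proof* (i) For $n>K$,

$$|M_n[tq]|\le\sum_{k\le K}w_{n,k}|t_k|q_k+\sup_{k>K}|t_k|\cdot\sup_mM_m[q].$$

Let $n\to\infty$ and then $K\to\infty$.

(ii) By induction,

$$b_{n+1}\le M_n[q]+b_1\prod_{j=1}^n(1-\gamma_j)+\sum_{k=1}^nr_k\prod_{j=k+1}^n(1-\gamma_j),$$

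with equality in the vector case. The middle term tends to $0$. The last term has norm at most $M_n[t]+\sum_{k\le n}s_k\prod_{j=k+1}^n(1-\gamma_j)$. This tends to $0$ by (i) with $q\equiv1$ and by dominated convergence. □

**Lemma 2** *Assume (4) and $0<\lambda\le2/L$. Let $x\in H$, $y=T_\lambda x$ and $d=(x-y)/2$. Then*

$$\|y\|^2+2\lambda\varphi(y)+2\lambda\psi(y+d)+(2-\lambda L)\|d\|^2\le\|x\|^2.$$

*Proof* Put $g=\frac\lambda2\nabla\psi(x)$. By fact 1, $2(d-g)\in\lambda\partial\varphi(y)$. This, fact 2 and (4) give

$$\begin{aligned}
\lambda\varphi(y)&\le2\langle d-g,y\rangle,\\
\lambda\psi(x-d)&\le\lambda\psi(x)-2\langle g,d\rangle+\tfrac{\lambda L}2\|d\|^2,\\
\lambda\psi(x)+2\langle g,g-x\rangle&\le\lambda\psi(g)\le\tfrac{\lambda L}2\|g\|^2\le\|g\|^2.
\end{aligned}$$

Add the three lines and use $x=y+2d$. The terms containing $g$ combine to $2\langle g,d\rangle-\|g\|^2$, which is at most $\|d\|^2$. Hence

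$$\lambda\varphi(y)+\lambda\psi(y+d)\le2\langle d,y\rangle+\big(1+\tfrac{\lambda L}2\big)\|d\|^2.$$

Double this inequality and substitute $4\langle d,y\rangle=\|x\|^2-\|y\|^2-4\|d\|^2$. □

## 3 Main results

**Assumption 1** The function $\psi:H\to\mathbb R$ is convex with $L$-Lipschitz gradient, where $L>0$. Also $\varphi\in\Gamma_0(H)$, $\Omega\ne\emptyset$, and $f:H\to H$ is $\rho$-Lipschitz with $\rho\in[0,1)$.

**Assumption 2** The step sizes satisfy $0<a\le\lambda_n\le2/L$, the numbers $\alpha_n\in(0,1)$ satisfy (B2), and at least one of the following holds:

- (a) $\lambda_n<2/L$ for all $n$, and $\alpha_n/(2-\lambda_nL)\to0$;
- (b) $\{\alpha_{n+1}-\alpha_n\}$ is negligible.

Condition (a) is automatic when $\sup_n\lambda_n<2/L$. Condition (b) holds when $\sum|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_{n+1}/\alpha_n\to1$.

The following scheme covers inertia, errors and superiorization together.

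> **Algorithm 3.1** Take $x_1\in H$ and compute
> $$y_n=T_{\lambda_n}\theta_n,\qquad x_{n+1}=\alpha_nf(\theta_n)+(1-\alpha_n)y_n+e_n\qquad(n\ge1),$$
> where $\theta_n,e_n\in H$ are any points such that $\{\theta_n-x_n\}$ and $\{e_n\}$ are negligible.

In the next two proofs we assume (4) and write $u=f(0)$. Then (3) says that $\langle u,z\rangle\le0$ for all $z\in\Omega$. With $d_n=(\theta_n-y_n)/2$, Lemma 2 gives

$$\|y_n\|^2+D_n\le\|\theta_n\|^2,\qquad D_n:=2\lambda_n\varphi(y_n)+2\lambda_n\psi(y_n+d_n)+(2-\lambda_nL)\|d_n\|^2\ge0.\tag{5}$$

**Theorem 1** *Under Assumptions 1 and 2, the sequences $\{x_n\}$, $\{\theta_n\}$ and $\{y_n\}$ of Algorithm 3.1 are bounded.*

*Proof* Since $\|y_n\|\le\|\theta_n\|$ and $\|f(\theta_n)\|\le\rho\|\theta_n\|+\|u\|$,

$$\|x_{n+1}\|\le(1-\gamma_n)\|x_n\|+\gamma_n\frac{\|u\|}{1-\rho}+\|\theta_n-x_n\|+\|e_n\|.$$

Lemma 1(ii) bounds $\{x_n\}$, and hence also $\{\theta_n\}$ and $\{y_n\}$. □

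**Theorem 2** *Under Assumptions 1 and 2, the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to the solution $x^*\in\Omega$ of (3).*

*Proof* By Theorem 1, $x_{n+1}-y_n=\alpha_n(f(\theta_n)-y_n)+e_n\to0$. Put

$$\bar y_n=M_n[y],\qquad\bar d_n=M_n[d],\qquad E_n=\frac{1-\alpha_n}{\gamma_n}D_n,\qquad c=\frac2{1-\rho}.$$

**Step 1:** We show that

$$\|x_{n+1}\|^2+M_n[E]\le c\,\langle u,\bar y_n\rangle+o(1).\tag{6}$$

Use the inequality $\|z+h\|^2\le\|z\|^2+2\langle h,z+h\rangle$, the convexity of $\|\cdot\|^2$, and (5):

$$\begin{aligned}
\|x_{n+1}\|^2&\le\|\alpha_n(f(\theta_n)-u)+(1-\alpha_n)y_n\|^2+2\langle\alpha_nu+e_n,x_{n+1}\rangle\\
&\le(1-\gamma_n)\|\theta_n\|^2-(1-\alpha_n)D_n+2\langle\alpha_nu+e_n,x_{n+1}\rangle\\
&=(1-\gamma_n)\|x_n\|^2+\gamma_n\big(c\langle u,y_n\rangle-E_n\big)+r_n.
\end{aligned}$$

The remainder

$$r_n=(1-\gamma_n)\big(\|\theta_n\|^2-\|x_n\|^2\big)+2\alpha_n\langle u,x_{n+1}-y_n\rangle+2\langle e_n,x_{n+1}\rangle$$

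is negligible, so Lemma 1(ii) gives (6).

**Step 2:** We show that $\varphi(\bar y_n)+\psi(\bar y_n+\bar d_n)\to0$.

By (6), $\{M_n[E]\}$ is bounded. Since $\gamma_n/(1-\alpha_n)\to0$, Lemma 1(i) gives $M_n[D]\to0$. Now apply Jensen's inequality, placing the unused weight at the origin, where both functions vanish:

$$0\le\varphi(\bar y_n)+\psi(\bar y_n+\bar d_n)\le M_n\big[\varphi(y)+\psi(y+d)\big]\le\frac{M_n[D]}{2a}\to0.$$

**Step 3:** We show that $\bar d_n\to0$.

Under (a), the definition of $D_n$ gives $\|d_n\|^2\le t_nE_n$ with $t_n=\gamma_n/\big((1-\alpha_n)(2-\lambda_nL)\big)\to0$. Hence $\|\bar d_n\|^2\le M_n[tE]\to0$, by Jensen's inequality and Lemma 1(i).

Under (b), put $b_n=\gamma_nx_n$, so that $b_n\to0$. Since $x_{n+1}-x_n=-2d_n+o(1)$,

$$b_{n+1}-(1-\gamma_n)b_n=\gamma_n(x_{n+1}-x_n)+\gamma_n^2x_n+(\gamma_{n+1}-\gamma_n)x_{n+1}=-2\gamma_nd_n+r_n'$$

with $\{r_n'\}$ negligible. By Lemma 1(ii), $-2\bar d_n=b_{n+1}+o(1)\to0$.

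**Step 4:** We show that $x_n\to0$.

Choose a subsequence along which $\langle u,\bar y_n\rangle$ tends to its upper limit and $\bar y_n$ converges weakly, say to $z$. By Step 3, $\bar y_n+\bar d_n\rightharpoonup z$ along the same subsequence. Step 2 and weak lower semicontinuity give $\varphi(z)=\psi(z)=0$, so $z\in\Omega$. By (6) and (3),

$$\limsup_{n\to\infty}\|x_{n+1}\|^2\le c\,\langle u,z\rangle\le0.\qquad\square$$

We now recover Theorems 2 and 3 of [5], with the necessary correction.

**Theorem 3** *Let Assumption 1 and (B1)–(B3) hold, with $\alpha_n\in(0,1)$ and $\zeta_n\in[0,1)$. Suppose that*

$$\lim_{n\to\infty}\lambda_n<2/L\qquad\text{or}\qquad\sum|\alpha_{n+1}-\alpha_n|<\infty.$$

(i) *If $\sum\|e(\theta_n)\|<\infty$, the sequence (2) converges strongly to the solution $x^*$ of (3).*

(ii) *The same is true when $\theta_n$ is replaced by $x_n+\zeta_n(x_n-x_{n-1})+\beta_nv_n$, where $\{v_n\}$ is bounded, $\beta_n\ge0$ and $\sum\beta_n<\infty$. Thus the algorithm is bounded perturbation resilient.*

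*Proof* The two alternatives imply (a) and (b), respectively. In both (i) and (ii), the sequences $\theta_n-x_n$ and $e_n=e(\theta_n)$ are negligible. Apply Theorem 2. □

**Remark 1** Taking $\zeta_n=0$ in Theorem 3 gives the strong convergence theorem of Guo and Cui [4].

**Remark 2** We study the infinite sequence (2). The algorithms in [5] also stop when $x_n=x_{n-1}$. That test does not certify a solution, as any choice $x_0=x_1\notin\Omega$ shows.

### 3.1 Application to signal recovery

Let $A$ be a nonzero $M\times N$ matrix, $b\in\mathbb R^M$ and $\mu>0$. The LASSO problem is (1) with $\psi(x)=\frac12\|Ax-b\|_2^2$ and $\varphi(x)=\mu\|x\|_1$. It has a solution by coercivity, and $L=\|A\|^2$.

Take $f(x)=x/2$ and $\alpha_n=1/(n+1)$, as in the experiments of [5]. Then (b) holds, and (3) characterizes the solution of least Euclidean norm. By Theorem 2, Algorithm 3.1 converges to that solution for any step sizes in $[a,\,2/\|A\|^2]$ with $a>0$, including the right endpoint.

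## 4 A counterexample at the step size 2/L

Suzuki [18] showed that (B2) alone does not make Halpern's iteration converge for every nonexpansive map. The example below adapts the underlying obstruction, a reflection driven by oscillating parameters, to step sizes that approach $2/L$ from below.

**Proposition 1** *Let $\lambda_n\in(0,2/L)$ and $\lambda_n\to2/L$. Take $H=\mathbb R$, $\psi(x)=Lx^2/2$, $\varphi=0$, $f\equiv1$, $\zeta_n=0$ and $e=0$. There are $\alpha_n\in(0,1)$ satisfying (B2) for which the sequence (2) fails to converge from every starting point.*

*Proof* Put $\varepsilon_n=2-\lambda_nL$. Choose $\tau_n\in(0,1/3)$ decreasing to $0$, with $\sum\tau_n=\infty$ and $\varepsilon_n=O(\tau_n)$. One such choice is $\tau_n=\frac1{10}\big(\frac1n+\sup_{k\ge n}\varepsilon_k\big)$. Let $\alpha_n=(2-(-1)^n)\tau_n$. Then (B2) holds, and (2) becomes

$$x_{n+1}=\alpha_n-(1-\alpha_n)(1-\varepsilon_n)x_n.$$

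Suppose that $x_n\to\ell$. Then $\ell=-\ell$, so $z_n=(-1)^nx_n\to0$. Consequently,

$$z_{n+1}-z_n=(-1)^{n+1}\alpha_n-\big(\alpha_n+(1-\alpha_n)\varepsilon_n\big)z_n=2(-1)^{n+1}\tau_n+(1+o(1))\,\tau_n.$$

The alternating series $\sum(-1)^{n+1}\tau_n$ converges, while $\sum\tau_n=\infty$. Summing gives $z_n\to+\infty$, a contradiction. □

**Remark 3** An explicit instance is

$$L=1,\qquad\lambda_n=2-\frac1{n+1},\qquad\alpha_n=\frac{2-(-1)^n}{4n}\qquad(n\ge1).$$

It satisfies every hypothesis of [5, Theorem 2]. The stopping test of Remark 2 does not rescue that theorem. Here $x_n$ is an affine function of $x_1$, and the slopes are nonzero and alternate in sign. So if $x_0\ne x_1$, the test is triggered for only countably many values of $x_1$. This instance also shows that "tends to $0$" cannot be weakened to "is bounded" in (a).

## 5 Conclusions

A midpoint inequality and Jensen's inequality for weighted means give a single short proof of strong convergence and bounded perturbation resilience under Assumptions 1 and 2. This proves the main theorem of [5] as stated when $\lim\lambda_n<2/L$. When $\lim\lambda_n=2/L$, that statement is false, and the same proof establishes it under the bounded variation condition of [4]. Conditions (a) and (b) are sufficient; we do not claim that they describe every pair $(\{\alpha_n\},\{\lambda_n\})$ for which the algorithm converges.

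## References

1. Bauschke HH, Combettes PL (2011) Convex analysis and monotone operator theory in Hilbert spaces. Springer, New York
2. Halpern B (1967) Fixed points of nonexpanding maps. Bull Amer Math Soc 73:957–961
3. Moudafi A (2000) Viscosity approximation methods for fixed-points problems. J Math Anal Appl 241:46–55
4. Guo Y, Cui W (2018) Strong convergence and bounded perturbation resilience of a modified proximal gradient algorithm. J Inequal Appl 2018:103
5. Pakkaranang N, Kumam P, Berinde V, Suleiman YI (2020) Superiorization methodology and perturbation resilience of inertial proximal gradient algorithm with application to signal recovery. J Supercomput 76:9456–9477
6. Censor Y, Davidi R, Herman GT (2010) Perturbation resilience and superiorization of iterative algorithms. Inverse Probl 26:065008
7. Wittmann R (1992) Approximation of fixed points of nonexpansive mappings. Arch Math 58:486–491
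8. Xu HK (2004) Viscosity approximation methods for nonexpansive mappings. J Math Anal Appl 298:279–291
9. Xu HK (2002) Iterative algorithms for nonlinear operators. J London Math Soc 66:240–256
10. Maingé PE (2008) Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal 16:899–912
11. Saejung S, Yotkaew P (2012) Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal 75:742–750
12. Tan B, Zhou Z, Li S (2020) Strong convergence of modified inertial Mann algorithms for nonexpansive mappings. arXiv:2001.07346
13. Barros P, Guigues V, Behling R, Santos LR (2026) New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451
14. May R, Bin Ali Z (2021) On the strong convergence of a perturbed algorithm to the unique solution of a variational inequality problem. arXiv:2102.05861
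15. Baillon JB (1975) Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert. C R Acad Sci Paris Sér A 280:1511–1514
16. Brézis H, Browder FE (1976) Nonlinear ergodic theorems. Bull Amer Math Soc 82:959–961
17. Beck A, Teboulle M (2009) A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J Imaging Sci 2:183–202
18. Suzuki T (2009) Reich's problem concerning Halpern's convergence. Arch Math 92:602–613
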